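# The Taylor Coefficients of the Burgers Future Energy Function Are Sparse but Not of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor-series methods for nonlinear balanced truncation store the degree-$d$ term of an energy function as a vector with $n^d$ entries. For $d=2$, low-rank approximation removes most of this cost. We determine how much can be removed at each fixed degree $d\ge3$ for the future energy function of the one-dimensional viscous Burgers equation. We assume Dirichlet conditions, finitely many square-integrable actuators, finitely many nonzero sensors of bounded variation, and gain parameter $\gamma\ge1$. The singular values of each coefficient, unfolded in one variable, obey a Weyl law $\sigma_k\sim\kappa_dk^{-2}$ with an explicit $\kappa_d>0$. Consequently, the best $n$-dimensional basis approximates the PDE coefficient with Frobenius error of order $n^{-3/2}$, as does the linear finite element space. At this accuracy, the smallest representation of the symmetric coefficient has size $n^d$ in the Tucker format, $n^3$ in the tensor-train format, $n^2$ in the canonical format, and $n$ in a sparse format. These orders are sharp up to constants for $d=3$, and up to logarithmic factors for $d>3$. The sparse bound is attained in one fixed wavelet basis.

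## 1. Introduction

Nonlinear balanced truncation ranks the states of a control system by a past and a future energy function [2, 3]. Both solve Hamilton–Jacobi–Bellman (HJB) equations. For systems with quadratic drift, Kramer, Gugercin, Borggaard and Balicki [1] compute their Taylor coefficients from structured linear systems. For $n$ states, the degree-$d$ coefficient has $n^d$ entries and costs $O(n^{d+1})$ operations. Their main test problem is the future energy function of a finite element Burgers model, for which the cubic term with $n=1024$ is computed using 64 GB of memory. Corbin and Kramer extend the method to polynomial systems [4] and to reduced-order models [5], where memory again limits the dimension and the degree.

The situation is much better for the quadratic term. For parabolic systems with finitely many outputs, the eigenvalues of the observability Gramian decay like $\exp(-c\sqrt k)$ [6]. This is why low-rank matrix solvers reach very large dimensions.

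There are reasons to expect similar savings at higher degree. The linear systems in [1] involve Kronecker sums, and Grasedyck [7] shows that such systems have rapidly convergent low-rank solutions when the right-hand side has low rank. Breiten, Kunisch and Pfeiffer [8] point to these solvers for Taylor coefficients of value functions. Balicki and Gugercin [9] use low-rank coefficients for linear dynamics with polynomial outputs. Another common strategy is to project the state onto a reduced basis before solving the HJB equation, see, e.g., [10].

To our knowledge, no earlier work gives either lower bounds on the ranks of these coefficients for the Burgers equation or a representation of nearly linear size. The tensor-train methods in [11, 12] use one tensor mode per state variable, which is a different tensorization from the one studied here. The lower bounds in [13] concern the approximation of sets of states.

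This paper makes three contributions, all for the future energy function of the Burgers equation under Assumption 1 below, and all for fixed degree $d\ge3$. First, we show that $N$ tensor-product wavelets approximate the degree-$d$ coefficient with error $O(N^{-3/2}(\log N)^{2(d-3)})$. The algebraic rate does not depend on the degree. Second, we prove that the singular values of the same coefficient decay exactly like $k^{-2}$, and we find the constant. Third, we deduce storage bounds for four tensor formats, matching up to logarithms, and a lower bound on the uniform error of every surrogate that depends on finitely many linear coordinates. Thus, no choice of basis improves the order of the dense storage in [1], while discarding small entries in a wavelet basis reduces $n^d$ to nearly $n$.

Our analysis has a precedent in quantum chemistry. Electronic wave functions have cusps where two particles meet. Sobolev [14] derives from these cusps the eigenvalue asymptotics of the one-particle density matrix, and Flad, Hackbusch and Schneider [15] show that such cusps admit good wavelet approximations. We find that a quadratic drift creates an analogous singularity in the energy function coefficients. We also use the perturbation method of Birman and Solomyak for singular values [16], and the classical expansion of quadratic equations in binary trees, which is used for model reduction in [17].

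Section 2 defines the energy function and the tensor formats. Section 3 proves the upper and lower bounds. Section 4 works out an explicit example, and Section 5 discusses what remains open.

## 2. Energy function of the Burgers equation

We work with the coefficients of the PDE itself, so that the lower bounds cover every combination of discretization and compression. Section 2.1 states the assumptions, Section 2.2 constructs the Taylor expansion, and Section 2.3 defines the formats.

### 2.1. The future energy function

Let $H=L^2(0,1)$, and consider

$$
z_t=\nu z_{xx}-\tfrac12(z^2)_x+\mathbf Bu,\qquad z|_{x=0}=z|_{x=1}=0,\qquad y=\mathbf Cz, \tag{1}
$$

with initial state $z_0\in H$. Here $\mathbf Bu=\sum_{j=1}^m b_ju_j$ and $\mathbf Cz=(\langle c_i,z\rangle)_{i=1}^p$. As in [1], we write $\eta=1-\gamma^{-2}$.

**Assumption 1.** We have $\nu>0$, $0\le\eta\le1$ and $b_j\in H$. The functions $c_i$ have bounded variation and are not all zero in $H$.

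This assumption is in force throughout. It covers the test problem in [1, Sec. 4.3], where $\nu=0.001$, $\eta=0.9$, and the $b_j$ and $c_i$ are characteristic functions of intervals.

Put $u=\sqrt\eta\,v$ with $v\in U=L^2(0,\infty;\mathbb R^m)$. The future energy function is

$$
\mathcal E(z_0)=\inf_{v\in U}J(z_0,v),\qquad J(z_0,v)=\frac12\int_0^\infty |y(t)|^2+|v(t)|^2\,dt. \tag{2}
$$

For $\eta=0$, this is the observability energy. Every trajectory with $v\in U$ tends to zero, so no terminal constraint is needed.

The constants implied by $\lesssim$ and $\gtrsim$ may depend on the system and on the degree $d$.

### 2.2. Taylor expansion

Let $S(t)$ be the Dirichlet heat semigroup with viscosity $\nu$, and let $K_t(x,\xi)$ be its kernel. For some $\alpha>0$,

$$
|\partial_\xi^aK_t(x,\xi)|\lesssim t^{-(1+a)/2}e^{-\alpha t}e^{-\alpha(x-\xi)^2/t},\qquad a=0,1,2. \tag{3}
$$

This follows from the method of images for $t\le1$, and from the sine series for $t\ge1$. The integral form of (1) is

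$$
z=Sz_0+Gv+\mathcal N(z,z), \tag{4}
$$

where

$$
Gv(t)=\sqrt\eta\int_0^tS(t-s)\mathbf Bv(s)\,ds,\qquad
\mathcal N(f,g)(t,x)=\frac12\int_0^t\!\!\int_0^1\partial_\xi K_{t-s}(x,\xi)\,(fg)(s,\xi)\,d\xi\,ds.
$$

We partition space-time into *cells*. A cell of level $j\ge0$ is a set $Q=(4^{-j-1},4^{-j}]\times I_Q$, where $I_Q$ is a dyadic interval of length $2^{-j}$. There is one further cell, $Q_\infty=(1,\infty)\times(0,1)$. Define

$$
|f|_Q=2^{-j/2}\|f\|_{L^\infty(Q)},\qquad
|f|_{Q_\infty}=\|f\|_{L^2(1,\infty;L^\infty)}+\|f\|_{L^\infty(Q_\infty)}.
$$

Let $X$ be the Banach space with norm $\sup_Q|f|_Q$. The next result is of a standard kind; see [18] for a Navier–Stokes counterpart.

**Proposition 1.** *Near the origin of $H$, the energy function has a convergent power series*

$$
\mathcal E(z)=\frac12\sum_{d\ge2}w_d(z,\dots,z) \tag{5}
$$

*with bounded symmetric $d$-linear forms $w_d$. For $z\in H^2\cap H_0^1$ that is small in $H$,*

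$$
0=\langle\nabla\mathcal E(z),\nu z''-zz'\rangle-\frac\eta2|\mathbf B^*\nabla\mathcal E(z)|^2+\frac12|\mathbf Cz|^2. \tag{6}
$$

*Proof.* By (3), we have $\|S(t)\|_{L^2\to L^\infty}\lesssim t^{-1/4}e^{-\alpha t}$ and

$$
\|\mathcal N(f,g)(t)\|_\infty\lesssim\int_0^t(t-s)^{-1/2}e^{-\alpha(t-s)}\|f(s)\|_\infty\|g(s)\|_\infty\,ds. \tag{7}
$$

Hence $S:H\to X$, $G:U\to X$ and $\mathcal N:X\times X\to X$ are bounded. So is $\mathbf C:X\to L^2(0,\infty;\mathbb R^p)$. For small data, iteration of (4) gives the solution as a convergent series

$$
z=\sum_\tau z_\tau \tag{8}
$$

over binary trees. Each leaf carries $Sz_0$ or $Gv$, and each interior vertex applies $\mathcal N$. In particular, $J$ is analytic near the origin.

Since $J(z_0,0)=O(\|z_0\|^2)$ and $J\ge\frac12\|v\|^2$, only small $v$ matter in (2). The Hessian in $v$ at the origin is $\mathcal H=I+(\mathbf CG)^*\mathbf CG\succeq I$, so $J$ is strictly convex in $v$ nearby. The minimizer is therefore the analytic solution $v(z_0)$ of $\nabla_vJ=0$ given by the implicit function theorem. This proves (5).

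A trajectory starting at $z\in H^2\cap H^1_0$ is continuous in $H_0^1$. Thus, in $H$,

$$
z(t)=z+t(\nu z''-zz')+Gv(t)+o(t),\qquad \|z(t)-z\|^2=o(t).
$$

Insert this into the dynamic programming inequality $\mathcal E(z)\le\frac12\int_0^t(|y|^2+|v|^2)\,ds+\mathcal E(z(t))$, and let $t\to0$. Taking $v=-\sqrt\eta\,\mathbf B^*\nabla\mathcal E(z)$ near $t=0$ shows that the right side of (6) is nonnegative. For the optimal $v$ the inequality is an equality, and completing the square shows that the right side is nonpositive. ∎

### 2.3. Tensor formats

Theorem 1 will show that $w_d$ has a kernel in $H^{\otimes d}=L^2((0,1)^d)$, which we also call $w_d$. We measure errors in this norm. In orthonormal coordinates, such as those used for the finite element model in [1], it is the Euclidean norm of the coefficient vector, that is, the Frobenius norm.

A partition of the $d$ variables into two nonempty groups turns a kernel into an integral operator, called an *unfolding*. We write $\mathbf W_d$ for the unfolding that separates the first variable from the others.

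**Definition 1.** Let $\widehat w\in V_1\otimes\dots\otimes V_d$, where $V_j\subset H$ has dimension $n_j$. Choose a basis of each $V_j$. The *size* of a representation of $\widehat w$ is:

- $n_1\cdots n_d$ in the *Tucker format*, which stores every coefficient;
- $\sum_j r_{j-1}n_jr_j$ in the *tensor-train format* [19] with ranks $r_j$, where $r_0=r_d=1$;
- $r\sum_jn_j$ in the *canonical format*, which stores a sum of $r$ elementary tensors;
- the number of nonzero coefficients in the *sparse format*.

The spaces and bases may depend on the system, and their storage is not counted. The output of [1, Algorithm 1] is in the Tucker format, with every $V_j$ equal to the finite element space. The format is the same if the algorithm is applied after a linear projection of the state.

## 3. Compressing the energy function coefficients

Section 3.1 proves the sparsity of the coefficients, and Section 3.2 finds their singular values. Sections 3.3 and 3.4 draw the consequences for storage and for uniform approximation.

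### 3.1. Sparsity in a wavelet basis

We use Alpert's piecewise linear orthonormal basis $(\psi_\lambda)$ of $H$ [20]. It consists of two affine functions, together with two wavelets for each dyadic interval $I$. The wavelets are supported in $I$, are affine on each half of $I$, and are orthogonal to all affine functions. If $|I|=2^{-j}$, they have *level* $j$ and satisfy $\|\psi_\lambda\|_1\le2^{-j/2}$ and $\|\psi_\lambda\|_\infty\lesssim2^{j/2}$.

The following notion counts large coefficients. Set $\omega_0(h)=(1+h)^{-2}$, and $\omega_q(h)=(1+h)^{q-1}$ for integers $q\ge1$.

**Definition 2.** A countable family of numbers $a_i\ge0$ has *type $q$* if, for some constant $A$,

$$
\sup_ia_i\le A,\qquad \#\{i:a_i>4^{-h}\}\le A\,2^h\omega_q(h),\quad h=0,1,2,\dots
$$

Type is preserved by scaling, by termwise domination and by finite unions. A family with $\sum_i a_i^{9/20}<\infty$ has type 0.

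**Lemma 1.** *(a) If $(a_i)_i$ has type $q$, and $(a'_{ij})_j$ has type $q'$ uniformly in $i$, then $(a_ia'_{ij})_{i,j}$ has type $q+q'$.*

*(b) Partitioning a family into groups, and replacing each group by its sum, preserves the type.*

*In both cases, the new constant depends only on the old constants and the types.*

*Proof.* We may assume that all terms are at most one. For (a), sort the $a_i$ into the ranges $(4^{-l},4^{-l+1}]$. The number of products above $4^{-h}$ is at most a constant times

$$
\sum_{l=1}^h2^l\omega_q(l)\,2^{h-l+1}\omega_{q'}(h-l+1)\lesssim2^h\omega_{q+q'}(h).
$$

For (b), the same sorting gives

$$
\sum_i\min(1,4^ha_i)\lesssim2^h\omega_q(h)+\sum_{l>h}4^{h-l}2^l\omega_q(l)\lesssim2^h\omega_q(h).
$$

The left side bounds the number of terms above $4^{-h}$, and it does not increase under grouping. The case $h=0$ also bounds the sum of each group. ∎

We next estimate the leaves and the vertices of the trees in (8).

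**Lemma 2.** *The family $(|S\psi_\lambda|_Q)_\lambda$ has type 0, uniformly in $Q$. The family $(\|\mathbf CS\psi_\lambda\|_{L^2(0,\infty)})_\lambda$ also has type 0.*

*Proof.* The two affine basis functions contribute bounded terms, so we consider only wavelets. Let $Q$ have level $i$, and let $\psi_\lambda$ have level $j$ and interval $I$. Put $D=2^i\operatorname{dist}(I,I_Q)$.

For $j\ge i$, subtract an affine Taylor polynomial from $K_t(x,\cdot)$ on $I$, and use (3) with $a=2$. For $j<i$, use (3) with $a=0$. The result is

$$
|S\psi_\lambda|_Q\lesssim e^{-\alpha D^2/2}\begin{cases}2^{-5(j-i)/2},&j\ge i,\\ 2^{-(i-j)/2},&j<i.\end{cases}
$$

For each $j$ and each value of $\lfloor D\rfloor$, there are $O(1+2^{j-i})$ wavelets. Since $\frac52\cdot\frac9{20}>1$, the sum of the $9/20$th powers is bounded uniformly in $Q$. The same holds for $Q_\infty$, because $|S\psi_\lambda|_{Q_\infty}\lesssim2^{-5j/2}$.

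For the second claim, let $c$ be one of the sensors. Its odd periodic extension has bounded variation, so

$$
\|\partial_x^aS(t)c\|_1\lesssim t^{-(a-1)/2}e^{-\alpha t},\qquad a=3,4.
$$

Put $\phi=\partial_tS(t)c=\nu\partial_x^2S(t)c$. The vanishing moments give

$$
|\langle\phi,\psi_\lambda\rangle|\le2^{-j/2}\min\Big(\int_I|\phi'|,\ 2^{-j}\int_I|\phi''|\Big).
$$

If $f(\infty)=0$, Minkowski's inequality gives $\|f\|_{L^2(0,\infty)}\le\int_0^\infty t^{1/2}|f'(t)|\,dt$. Therefore,

$$
\sum_{\lambda\text{ of level }j}\|\langle c,S\psi_\lambda\rangle\|_{L^2}
\lesssim2^{-j/2}\int_0^\infty\min(t^{-1/2},2^{-j}t^{-1})\,e^{-\alpha t}dt\lesssim(1+j)2^{-3j/2}.
$$

There are $2^{j+1}$ terms in this sum. By Hölder's inequality, the sum of their $9/20$th powers is $O((1+j)2^{-j/8})$, which is summable in $j$. ∎

**Lemma 3.** *There are numbers $M(Q,Q')$ and $\mu(Q')$ such that, for all $f,g\in X$,*

$$
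|\mathcal N(f,g)|_Q\le\sum_{Q'}M(Q,Q')|f|_{Q'}|g|_{Q'},\qquad
\|\mathbf C\mathcal N(f,g)\|_{L^2}\le\sum_{Q'}\mu(Q')|f|_{Q'}|g|_{Q'}. \tag{9}
$$

*The family $(M(Q,Q'))_{Q'}$ has type 1, uniformly in $Q$, and $(\mu(Q'))_{Q'}$ has type 1.*

*Proof.* We split the integral defining $\mathcal N$ over the cells $Q'$. On a cell of level $j$, we have $|fg|\le2^j|f|_{Q'}|g|_{Q'}$.

Let $Q$ have level $i$. By causality, only levels $j\ge i$ contribute. With $D=2^i\operatorname{dist}(I_Q,I_{Q'})$, we claim that

$$
\sup_{(t,x)\in Q}\iint_{Q'\cap\{s<t\}}|\partial_\xi K_{t-s}(x,\xi)|\,d\xi\,ds\lesssim4^i8^{-j}e^{-\alpha D^2/2}.
$$

If $j\ge i+2$, then $t-s$ is comparable to $4^{-i}$ and $Q'$ has area at most $8^{-j}$, so the claim follows from (3). If $j\le i+1$, extract $e^{-\alpha D^2/2}$ from the Gaussian and integrate the remainder in $\xi$. This leaves $\int_0^{4^{-i}}s^{-1/2}ds\lesssim2^{-i}$, which again gives the claim.

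We may thus take $M(Q,Q')\lesssim4^{-(j-i)}e^{-\alpha D^2/2}$. For each $j$ and each value $l$ of $\lfloor D\rfloor$, there are $O(2^{j-i})$ cells. The number of cells with $M>4^{-h}$ is therefore $\lesssim2^h\sum_le^{-\alpha l^2/4}\lesssim2^h$.

For $Q=Q_\infty$, estimate (3) gives $M\lesssim4^{-j}$ for each of the $2^j$ cells of level $j\ge1$. By (7), the two remaining cells have $M\lesssim1$. This family also has type 1.

For the output, let $c$ be a sensor, and put $\theta(\xi)=\|\partial_\xi(S(\cdot)c)(\xi)\|_{L^2(0,\infty)}$. The energy identity for the heat equation gives $\|\theta\|_2^2=\|c\|_2^2/(2\nu)$. Moreover,

$$
\langle c,\mathcal N(f,g)(t)\rangle=\frac12\int_0^t\!\!\int_0^1\partial_\xi(S(t-s)c)(\xi)\,(fg)(s,\xi)\,d\xi\,ds.
$$

By Minkowski's inequality, a cell of level $j$ contributes at most $2^{-j}\int_{I_{Q'}}\theta$ to $\mu(Q')$. After summing over the sensors, the $2^j$ weights of level $j$ have sum $O(2^{-j})$. Also $\mu(Q_\infty)\lesssim1$. The number of weights above $4^{-h}$ is thus $\lesssim\sum_j\min(2^j,4^h2^{-j})\lesssim2^h$. ∎

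**Theorem 1.** *Under Assumption 1, the family of numbers $|w_d(\psi_{\lambda_1},\dots,\psi_{\lambda_d})|$ has type $d-2$ for every $d\ge2$. In particular, $w_d\in H^{\otimes d}$. For $d\ge3$ and $N\ge2$, the tensor $w_d^N$ that keeps the $N$ largest wavelet coefficients satisfies*

$$
\|w_d-w_d^N\|\lesssim N^{-3/2}(\log N)^{2(d-3)}. \tag{10}
$$

*Proof.* Consider a bounded multilinear map $T$ with some arguments in $H$ and the others in $U$. We say that $T$ has type $q$ if this is true of the family

$$
\sup_{\|v_i\|\le1}\|T(\psi_{\lambda_1},\dots,\psi_{\lambda_k};v_1,v_2,\dots)\|,
$$

indexed by $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$. By Lemma 1, finite sums and permutations of arguments preserve the type. Types add when we take the inner product of two maps, or substitute one into a $U$-argument of the other.

We first treat the trees in (8), giving each leaf its own argument. Put

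$$
a_\tau(\boldsymbol\lambda,Q)=\sup_{\|v_i\|\le1}|z_\tau(\psi_{\lambda_1},\dots,\psi_{\lambda_k};v_1,v_2,\dots)|_Q.
$$

We claim that if $\tau$ has $\ell$ leaves, then $a_\tau(\cdot,Q)$ has type $\ell-1$, uniformly in $Q$. For a state leaf, this is Lemma 2. For an input leaf, the family is a single number bounded by $\|G\|$. If $\tau$ has subtrees $\tau'$ and $\tau''$, then (9) gives

$$
a_\tau((\boldsymbol\lambda',\boldsymbol\lambda''),Q)\le\sum_{Q'}M(Q,Q')\,a_{\tau'}(\boldsymbol\lambda',Q')\,a_{\tau''}(\boldsymbol\lambda'',Q').
$$

Apply Lemma 1(a) twice to the terms indexed by $(Q',\boldsymbol\lambda',\boldsymbol\lambda'')$, and then apply Lemma 1(b) to the sum over $Q'$. The resulting type is $1+(\ell'-1)+(\ell''-1)=\ell-1$, as claimed.

The same argument with $\mu$ at the root shows that $\mathbf Cz_\tau$ has type $\ell-1$. For a single state leaf, we use the second part of Lemma 2. It follows that the homogeneous part $J_\ell$ of $J$, of degree $\ell$ in $(z_0,v)$, is a finite sum of forms of type $\ell-2$.

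We next eliminate the control. The equation $\nabla_vJ=0$ reads

$$
\mathcal Hv=-(\mathbf CG)^*\mathbf CSz_0-\sum_{\ell\ge3}\nabla_vJ_\ell(z_0,v).
$$

Write $v(z_0)=\sum_{k\ge1}v^{(k)}(z_0)$ in homogeneous parts. Then $v^{(1)}$ has type 0, and we show by induction that $v^{(k)}$ has type $k-1$. For $k\ge2$, each term of $\mathcal Hv^{(k)}$ is a term of some $\nabla_vJ_\ell$ whose $\ell-1$ arguments are filled by $z_0$ or by lower parts of $v$. Their degrees $k_i$ sum to $k$, with $z_0$ counted as degree one. The type is therefore $\ell-2+\sum_i(k_i-1)=k-1$.

Likewise, a degree-$d$ term of $\mathcal E(z_0)=J(z_0,v(z_0))$ comes from some $J_\ell$ with $\ell$ arguments whose degrees sum to $d$. Its type is $\ell-2+(d-\ell)=d-2$. Symmetrization preserves the type, which proves the first statement.

For $d\ge3$, Definition 2 now bounds the $N$th largest coefficient by $O(N^{-2}(\log N)^{2(d-3)})$. Summing the squares of the discarded coefficients gives (10). ∎

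### 3.2. Singular values of the coefficients

Let $e_k=\sqrt2\sin(k\pi x)$, and let $P_K$ be the orthogonal projection onto the span of $e_1,\dots,e_K$. On a kernel, $P_K$ acts in the first variable. Let $R=(-\partial_x^2)^{-1}$ with Dirichlet conditions, so that $Re_k=(\pi k)^{-2}e_k$. We need the following classical Weyl formula.

**Lemma 4.** *If $a\ge0$ is continuous on $[0,1]$, then $k^2\sigma_k(aR)\to\pi^{-2}\big(\int_0^1\sqrt a\,dx\big)^2$.*

*Proof.* The numbers $\sigma_k^2$ are the min–max values of $\int a^2\zeta^2/\int(\zeta'')^2$ on $H^2\cap H_0^1$. They are monotone in $a$, so it suffices to treat a step function with values $a_i$ on intervals of lengths $\ell_i$. Up to finitely many linear conditions at the endpoints, this problem is the direct sum of the same problems on the subintervals. Their singular values are $a_i\ell_i^2/(\pi k)^2$. Hence the number of singular values above $\sigma$ is $\pi^{-1}\sigma^{-1/2}\sum_i\ell_i\sqrt{a_i}+O(1)$. ∎

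The next theorem shows that the decay at degree $d$ is determined by the coefficient of degree $d-1$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) For $d\ge2$, we have $\|(I-P_K)w_d\|\lesssim K^{-3/2}$. In particular, $w_d\in H_0^1((0,1)^d)$.*

*(b) For $d\ge3$,*

$$
\lim_{k\to\infty}k^2\sigma_k(\mathbf W_d)=\kappa_d:=\frac{\sqrt{d-1}}{2\pi^2\nu d}\left(\int_0^1\|\partial_xw_{d-1}(x,\cdot)\|^{1/2}dx\right)^2>0. \tag{11}
$$

*(c) For $d\ge3$, there are indices $l_3,\dots,l_d$ such that the bilinear form $w_d(\cdot,\cdot,e_{l_3},\dots,e_{l_d})$ has singular values $\sigma_k\gtrsim k^{-2}$. The same lower bound holds for every unfolding of $w_d$.*

*Proof.* We begin with (a). The quadratic terms of (6) give

$$
-\nu\Delta w_2=\sum_ic_i\otimes c_i-\eta\sum_jw_2(b_j,\cdot)\otimes w_2(b_j,\cdot).
$$

Here and below, such an identity means that both sides have the same sine coefficients. The right side is in $L^2$, so $\|(I-P_K)w_2\|\lesssim K^{-2}$. The identity also shows that $w_2\ne0$.

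Let $d\ge3$, assume (a) for $d-1$, and put $g=\partial_1w_{d-1}\in L^2$. Integration by parts gives

$$
w_{d-1}(-zz',z,\dots,z)=\tfrac12\langle g,z^2\otimes z\otimes\dots\otimes z\rangle.
$$

We collect the degree-$d$ terms of (6) for finite sine sums $z$, multiply by two, and polarize. This yields

$$
-\nu\Delta w_d=\frac1d\sum_{i<j}\delta(x_i-x_j)\,g(x_i,\hat x_{ij})-f_d, \tag{12}
$$

where $\hat x_{ij}$ lists the variables other than $x_i$ and $x_j$, and

$$
f_d=\frac\eta4\operatorname{Sym}\sum_{\substack{i,j\ge2\\ i+j=d+2}}ij\sum_{l=1}^mw_i(b_l,\cdot)\otimes w_j(b_l,\cdot).
$$

The operator $\operatorname{Sym}$ averages over permutations of the variables. Equation (12) is the PDE form of the recursion for the future energy coefficients in [1]. By Theorem 1, $f_d\in L^2$. Thus,

$$
w_d=\frac1{\nu d}\,Tg-\frac1\nu(-\Delta)^{-1}f_d,\qquad
Tg:=(-\Delta)^{-1}\sum_{i<j}\delta(x_i-x_j)\,g(x_i,\hat x_{ij}), \tag{13}
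$$

where $(-\Delta)^{-1}$ divides the sine coefficient with index $\mathbf k$ by $\pi^2|\mathbf k|^2$.

Fix a pair $i<j$ and the index $k_i$. By Parseval's identity, the squared sine coefficients of $\delta(x_i-x_j)g$, summed over the other indices, equal $\|e_{k_i}g\|^2\le2\|g\|^2$. If $k_1>K$, then $|\mathbf k|\ge\max(k_i,K)$. Therefore,

$$
\|(I-P_K)Tg\|^2\lesssim\|g\|^2\sum_{k\ge1}\max(k,K)^{-4}\lesssim\|g\|^2K^{-3}. \tag{14}
$$

We also have $\|(I-P_K)(-\Delta)^{-1}f_d\|\lesssim K^{-2}$. Together with the symmetry of $w_d$, these estimates prove (a).

For (b), we identify each kernel with its unfolding in the first variable. Every kernel $w$ satisfies $\sigma_{2K}(w)\le K^{-1/2}\|(I-P_K)w\|$. Hence, for $k\ge2$,

$$
\sigma_k(Tg)\lesssim\|g\|k^{-2},\qquad \sigma_k((-\Delta)^{-1}f_d)\lesssim k^{-5/2}. \tag{15}
$$

The first estimate holds for every $g\in L^2$ that is symmetric in its last $d-2$ variables.

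Let $g_L$ be the truncation of $g$ to frequencies at most $L$, using cosines in the first variable and sines in the others. The term with indices $(i,j)$ in $Tg_L$ has nonzero coefficients only where $|k_i-k_j|\le L$ and all other indices are at most $L$. For $k_1=k>2L$, only the pairs $(1,j)$ contribute, and $|\mathbf k|^2=2k^2+O(k)$. Consequently,

$$
\int_0^1Tg_L(x_1,\cdot)\,e_k(x_1)\,dx_1=\frac12\sum_{j=2}^dg_L(x_j,\hat x_{1j})\,(Re_k)(x_j)+O(k^{-3}) \tag{16}
$$

in $L^2$, with a constant that depends on $L$. The remainder defines an operator with singular values $O(k^{-3})$.

The $j$th summand in (16) has frequency above $L$ in $x_j$ and in no other variable. The $d-1$ summands therefore have mutually orthogonal ranges. On the span of $\{e_k:k>2L\}$, the main term thus maps $\zeta$ to a function of norm

$$
\frac{\sqrt{d-1}}2\,\|a_LR\zeta\|,\qquad a_L(x)=\|g_L(x,\cdot)\|.
$$

Restriction to a subspace of finite codimension shifts the index of the singular values by a bounded amount. Lemma 4 now gives

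$$
\lim_{k\to\infty}k^2\sigma_k(Tg_L)=\frac{\sqrt{d-1}}{2\pi^2}\Big(\int_0^1\sqrt{a_L}\,dx\Big)^2. \tag{17}
$$

To discard the remainders and pass to the limit in $L$, we use the inequality $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$. Suppose that $k^2\sigma_k(A)\to\kappa$ and $\limsup k^2\sigma_k(B)\le\epsilon$. Then, for every $0<\vartheta<1$, all limit points of $k^2\sigma_k(A+B)$ lie between

$$
(1+\vartheta)^{-2}\kappa-\epsilon\vartheta^{-2}\quad\text{and}\quad(1-\vartheta)^{-2}\kappa+\epsilon\vartheta^{-2}.
$$

The case $\epsilon=0$ justifies dropping the remainder in (16) and the last term in (13). By (15), we may also take $B=T(g-g_L)$ with $\epsilon\lesssim\|g-g_L\|$. The integral in (17) differs from that in (11) by at most $\|g-g_L\|^{1/2}$. Letting $L\to\infty$ and then $\vartheta\to0$ proves the formula for $\kappa_d$.

Since $w_{d-1}\in H_0^1$, we have $\kappa_d>0$ whenever $w_{d-1}\ne0$. In turn, $\kappa_d>0$ implies $w_d\ne0$. Positivity follows by induction from $w_2\ne0$.

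For (c), choose $\varphi=e_{l_3}\otimes\dots\otimes e_{l_d}$ such that $\langle g(x,\cdot),\varphi\rangle$ is not the zero function. Contract the last $d-2$ variables of (13) with $\varphi$. The bounds (15) persist, and for large $k$ only the summand $j=2$ survives in (16). The same argument gives

$$
\lim_{k\to\infty}k^2\sigma_k\big(w_d(\cdot,\cdot,e_{l_3},\dots,e_{l_d})\big)=\frac1{2\pi^2\nu d}\Big(\int_0^1|\langle g(x,\cdot),\varphi\rangle|^{1/2}dx\Big)^2>0.
$$

By symmetry, this bilinear form is a compression of every unfolding of $w_d$: keep one variable on each side and contract the others. Compression does not increase singular values. ∎

**Remark 1.** The delta terms in (12) come from the quadratic drift. They create a crease in the kernel along each diagonal $x_i=x_j$. The right-hand side thus lacks the low rank required in [7], even with one input and one output. Feedback changes the value of $\kappa_d$, but for $0\le\eta\le1$ it cannot make it vanish.

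### 3.3. Storage bounds

We now combine Theorems 1 and 2.

**Theorem 3.** *Let Assumption 1 hold, and fix $d\ge3$. For large $n$, put $\bar n=n(\log n)^{4(d-3)/3}$. Up to constant factors, the smallest size of a tensor $\widehat w$ with $\|\widehat w-w_d\|\le n^{-3/2}$ obeys the following bounds.*

| Format | Lower bound | Upper bound |
|---|---|---|
| Tucker | $n^d$ | $n^d$ |
| Tensor train | $n^3$ | $\bar n^3$ |
| Canonical | $n^2$ | $\bar n^2$ |
| Sparse | $n$ | $\bar n$ |

*If we require only that $\|\operatorname{Sym}\widehat w-w_d\|\le n^{-3/2}$, the size is still $\gtrsim n^2$ in each of the first three formats, and $\gtrsim n$ in the sparse format.*

*Proof.* Suppose that some unfolding of $\widehat w$ has rank $r$. The Eckart–Young theorem and Theorem 2(c) give

$$
n^{-3}\gtrsim\sum_{k>r}k^{-4}\gtrsim(r+1)^{-3}.
$$

Hence every unfolding has rank $\gtrsim n$. Each dimension $n_j$, each interior tensor-train rank, the canonical rank, and the number of nonzero coefficients is at least the rank of some unfolding. This gives all four lower bounds. For the tensor train, we use the second core, whose size is $r_1n_2r_2$.

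By Theorem 2(a), projecting every variable onto the first $K$ sine modes gives error $O(K^{-3/2})$. Taking $K$ proportional to $n$ gives the Tucker upper bound. By (10), a sum of $N\lesssim\bar n$ products of basis functions has error at most $n^{-3/2}$. Such a sum has a representation in which all dimensions and ranks are at most $N$. This gives the other upper bounds.

For the last statement, let $m_j$ be the rank of the unfolding of $\widehat w$ in the $j$th variable. The first unfolding of $\operatorname{Sym}\widehat w$ has rank at most $\sum_jm_j$, so some $m_j\gtrsim n$. This $m_j$ is a lower bound for each of $n_j$, $\prod_{i\ne j}n_i$, $r_{j-1}r_j$, the canonical rank, and the number of nonzero coefficients. The stated bounds follow. ∎

**Remark 2.** The linear finite element space of [1], on a uniform mesh with $n$ interior nodes, attains the optimal order $n^{-3/2}$. Its $L^2$ projection $\Pi_n$ satisfies $\|(I-\Pi_n)\zeta\|\lesssim n^{-2}\|\zeta''\|$ on $H^2\cap H^1_0$. Summing Theorem 2(a) over dyadic frequency ranges gives $\|\partial_1^2P_nw_d\|\lesssim n^{1/2}$. In each variable, the projection error is therefore at most a constant times

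$$
n^{-2}\|\partial_1^2P_nw_d\|+\|(I-P_n)w_d\|\lesssim n^{-3/2}.
$$

Thus, even a basis chosen with full knowledge of $w_d$ improves on the best approximation from this space by at most a constant factor.

### 3.4. Uniform approximation of the energy function

Slow convergence is not peculiar to the Frobenius norm or to rough states. For $\beta\ge0$, let $H_\beta$ be the space with norm $\|z\|_\beta^2=\sum_kk^{2\beta}\langle z,e_k\rangle^2$. The next result applies to any surrogate that sees the state only through $r$ linear coordinates.

**Theorem 4.** *Let Assumption 1 hold, and fix $\beta\ge0$ and $\rho>0$. There is a constant $c>0$ such that, for every $r\ge2$, every bounded linear map $\mathbf L:H_\beta\to\mathbb R^r$, and every function $\Phi:\mathbb R^r\to\mathbb R$,*

$$
\sup_{\|z\|_\beta\le\rho}|\mathcal E(z)-\Phi(\mathbf Lz)|\ge c\,r^{-2-2\beta}(\log r)^{-3}. \tag{18}
$$

*If $\mathcal E$ is replaced by its Taylor polynomial of a fixed degree $d\ge3$, the bound holds without the logarithm.*

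*Proof.* It suffices to treat large $r$, since we can append zero coordinates to $\mathbf L$. After decreasing $\rho$, we may also assume that truncating (5) at degree $D$ gives error $O(2^{-D})$ on the ball.

Let $V=w_3(\cdot,\cdot,e_l)$ be the form from Theorem 2(c). By Theorem 2(a), the Frobenius norm of $V-P_KVP_K$ is $O(K^{-3/2})$. If $K$ is a large fixed multiple of $r$, then

$$
\sigma_{r+1}(P_KVP_K)\ge\sigma_{2r+1}(V)-O(r^{-1/2}K^{-3/2})\gtrsim r^{-2}.
$$

On the range of $P_K$, we have $\|z\|_\beta\le K^\beta\|z\|$. As a form on $H_\beta$, $V$ therefore has $(r+1)$st singular value $\gtrsim r^{-2-2\beta}$.

Let $\Pi$ be the orthogonal projection in $H_\beta$ onto $(\ker\mathbf L)^\perp$. The form $w_3(\Pi\,\cdot,\Pi\,\cdot,\Pi e_l)$ has rank at most $r$. Hence the symmetric trilinear form $w_3-w_3(\Pi\,\cdot,\Pi\,\cdot,\Pi\,\cdot)$ has norm $\gtrsim r^{-2-2\beta}$ on $H_\beta$. By polarization, there is a $z$ with $\|z\|_\beta=1$ such that

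$$
\phi(t)=\mathcal E(tz)-\mathcal E(t\Pi z)\quad\text{satisfies}\quad|\phi'''(0)|\gtrsim r^{-2-2\beta}.
$$

Let $\varepsilon$ be the left side of (18). Since $\mathbf L\Pi=\mathbf L$, we have $|\phi|\le2\varepsilon$ on $[-\rho,\rho]$. Bernstein's inequality bounds the third derivative at zero of a degree-$D$ polynomial by $O(D^3\rho^{-3})$ times its maximum on this interval. Applied to the degree-$D$ Taylor polynomial of $\phi$, it gives

$$
r^{-2-2\beta}\lesssim D^3(\varepsilon+2^{-D}).
$$

The choice $D=\lceil(3+2\beta)\log_2r\rceil$ proves (18). For the Taylor polynomial of $\mathcal E$, take $D=d$; there is then no remainder. ∎

## 4. Illustrative example

The loss of low rank can be seen directly in the simplest case. Let $\eta=0$, and use the single sensor $c_1=e_1$. Then

$$
w_2=\frac1{2\nu\pi^2}\,e_1\otimes e_1,\qquad
\partial_xw_2(x,\cdot)=\frac{\cos(\pi x)}{\sqrt2\,\nu\pi}\,e_1.
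$$

The quadratic coefficient has rank one. The integral $\int_0^1\cos(\pi x)e_ke_l\,dx$ equals $\frac12$ if $|k-l|=1$, and vanishes otherwise. By (12), the only nonzero sine coefficients of $w_3$ are those indexed by permutations of $(k,k+1,1)$, and

$$
w_3(e_k,e_{k+1},e_1)=\frac{\sqrt2}{24\,\nu^2\pi^3\,(k^2+k+1)},\qquad k\ge2.
$$

Every pair of neighboring modes feeds the observed mode, so the cubic coefficient has infinite rank. Formula (11) gives

$$
\kappa_3=\frac1{6\pi^3\nu^2}\Big(\int_0^1|\cos\pi x|^{1/2}dx\Big)^2\approx\frac{3.13\times10^{-3}}{\nu^2}.
$$

At the same time, only $O(n)$ of the $n^3$ coefficients on the first $n$ modes are nonzero. Here the sine basis already gives a sparse representation. Theorem 1 shows that one wavelet basis does so at every fixed degree, for all systems covered by Assumption 1.

## 5. Conclusions and future directions

For the future energy function of the one-dimensional Burgers equation with $\gamma\ge1$, we determined the storage exponents of the Taylor coefficients in four formats. The rapid singular value decay of the quadratic term fails at every higher degree. As a result, a reduced basis alone cannot improve the order $n^d$ of the dense representation in [1], and a tensor train for the symmetric cubic coefficient still has order $n^3$ entries. A sparse wavelet representation needs only order $n$ entries at degree three, and at most logarithmic factors more at each higher fixed degree. No product basis needs fewer than order $n$.

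These results are asymptotic in the accuracy, and we have not tracked how the constants in the storage bounds depend on the viscosity or the degree. The sparse upper bound concerns representation. Whether an adaptive wavelet solver for (12) can also compute the coefficients in nearly linear time remains open. We have not treated the past energy function or flows in higher space dimensions.

## References

[1] B. Kramer, S. Gugercin, J. Borggaard, L. Balicki, Scalable computation of energy functions for nonlinear balanced truncation, arXiv:2209.07645.

[2] J. M. A. Scherpen, Balancing for nonlinear systems, Systems Control Lett. 21 (1993) 143–153.

[3] J. M. A. Scherpen, $\mathcal H_\infty$ balancing for nonlinear systems, Internat. J. Robust Nonlinear Control 6 (1996) 645–668.

[4] N. A. Corbin, B. Kramer, Scalable computation of $\mathcal H_\infty$ energy functions for polynomial control-affine systems, arXiv:2408.08970.

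[5] N. A. Corbin, B. Kramer, Nonlinear balanced truncation model reduction through scalable Taylor series, arXiv:2604.23044.

[6] L. Grubišić, D. Kressner, On the eigenvalue decay of solutions to operator Lyapunov equations, Systems Control Lett. 73 (2014) 42–47.

[7] L. Grasedyck, Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure, Computing 72 (2004) 247–265.

[8] T. Breiten, K. Kunisch, L. Pfeiffer, Taylor expansions of the value function associated with a bilinear optimal control problem, Ann. Inst. H. Poincaré Anal. Non Linéaire 36 (2019) 1361–1399.

[9] L. Balicki, S. Gugercin, Energy-based approximation of linear systems with polynomial outputs, preprint, 2024.

[10] A. Alla, A. Schmidt, B. Haasdonk, Model order reduction approaches for infinite horizon optimal control problems via the HJB equation, arXiv:1607.02337.

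[11] S. Dolgov, D. Kalise, K. Kunisch, Tensor decomposition methods for high-dimensional Hamilton–Jacobi–Bellman equations, SIAM J. Sci. Comput. 43 (2021) A1625–A1650.

[12] M. Oster, L. Sallandt, R. Schneider, Approximating the stationary Bellman equation by hierarchical tensor products, arXiv:1911.00279.

[13] P. Buchfink, S. Glas, B. Haasdonk, Approximation bounds for model reduction on polynomially mapped manifolds, arXiv:2312.00724.

[14] A. V. Sobolev, Eigenvalue asymptotics for the one-particle density matrix, Duke Math. J. 171 (2022) 3481–3513.

[15] H.-J. Flad, W. Hackbusch, R. Schneider, Best $N$-term approximation in electronic structure calculations. II. Jastrow factors, ESAIM Math. Model. Numer. Anal. 41 (2007) 261–279.

[16] M. Sh. Birman, M. Z. Solomyak, Estimates of singular numbers of integral operators, Russian Math. Surveys 32 (1977) 15–89.

[17] M. Redmann, Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction, arXiv:2607.07841.

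[18] T. Breiten, K. Kunisch, L. Pfeiffer, Feedback stabilization of the two-dimensional Navier–Stokes equations by value function approximation, Appl. Math. Optim. 80 (2019) 599–641.

[19] I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011) 2295–2317.

[20] B. K. Alpert, A class of bases in $L^2$ for the sparse representation of integral operators, SIAM J. Math. Anal. 24 (1993) 246–262.
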